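\documentclass[11pt]{amsart}
\usepackage{geometry,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Rp}{\mathbb{R}_{+}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathcal{R}}

\title[Singular Control MFGs under Uncertainty]{Stationary Mean-Field Games of Singular Control under Knightian Uncertainty: Counterexamples and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We revisit the theorem of Ferrari and Tzouanas that the mean-field map of a stationary game of singular control has a unique fixed point at every level of ambiguity $\epsilon\ge0$. Two of its hypotheses, an Inada condition and a global Lipschitz condition, exclude each other, so the printed statement holds vacuously. If the first is dropped, or the second is made local, the statement becomes false: for each $\epsilon>0$ we give examples with arbitrarily many fixed points and examples with none. We derive a corrected theorem from a comparison principle for a Riccati equation and the intermediate value theorem. For $\epsilon=0$, existence and uniqueness hold without either condition. For $\epsilon>0$, assuming the Lipschitz condition and an entrance boundary at zero, we prove existence, and uniqueness when $\epsilon$ is small.
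\end{abstract}

\maketitle

\subsection*{Keywords:} stationary mean-field games; singular control; model uncertainty; Riccati equation; multiple equilibria.
\subsection*{MSC subject classification:} 91A16, 93E20, 60J60, 34C10.

\section{Introduction}

Mean-field games (MFGs), which go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, describe a large population through one agent who responds to its distribution. In a stationary MFG with scalar interaction, the population is summarized by a number $\theta$. The agent's best response has a long-run law, this law produces a new number $\T\theta$, and equilibrium requires $\T\theta=\theta$.

An agent who distrusts her model can be described, following Hansen and Sargent \cite{HS}, as playing against Nature, who distorts the drift at an entropic cost with weight $1/\epsilon$. Ferrari and Tzouanas \cite{FT} bring this into a stationary MFG in which a diffusion on $(0,\infty)$ is pushed down by a singular control. The agent reflects the state at a barrier, and $\T\theta$ is computed from the stationary law under Nature's worst-case model. Their main result \cite[Theorem 4.2]{FT} asserts that $\T$ has exactly one fixed point for each $\epsilon\ge0$.

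\subsection{Our Results}
Our aim is a simpler proof of that theorem, but its statement first needs attention. It assumes an Inada condition \eqref{I} and a global Lipschitz condition \eqref{L}, and no admissible profit function satisfies both (Proposition \ref{prop:vacuous}). This proves the printed theorem, though only vacuously. The natural repairs are to drop \eqref{I} or to make \eqref{L} local in $\theta$. \emph{Under either repair the theorem is false for $\epsilon>0$, so the intended statement cannot be proved at full strength.} Under Assumption \ref{ass:standing}, which follows from either repaired set of hypotheses, we prove the following.
\begin{enumerate}
\item For $\epsilon=0$, the map $\T$ has exactly one fixed point. The same holds for every $\epsilon\ge0$ in the variant of the game where the population's law is computed under the reference model (Theorem \ref{thm:reference}).
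\item If \eqref{L} holds and $0$ is an entrance boundary, then $\T$ has a fixed point for every $\epsilon\ge0$. It is unique for $\epsilon$ below a threshold that depends on the data (Theorem \ref{thm:main}).
\item None of the three restrictions in (2) can simply be deleted. For each $\epsilon>0$ there are data that satisfy \eqref{L} and the entrance condition and have arbitrarily many equilibria. If \eqref{L} is replaced by \eqref{I}, or if the entrance condition is dropped, there may be no fixed point (Theorem \ref{thm:counter}).
\end{enumerate}
The numerical benchmark of \cite{FT} violates \eqref{L}. We show that it still has an equilibrium for every $\epsilon$ (Proposition \ref{prop:benchmark}), but we do not settle its uniqueness for $\epsilon>0$.

The simplification comes from measuring the marginal value in units of a scale density. The free-boundary problem becomes $v'=km+\epsilon sv^{2}$, in which the barrier and $\theta$ enter only through $k$, and solutions are ordered when their forcing terms are. Existence, monotonicity and continuity of the barrier follow directly. The whole proof of (1) consists of Lemma \ref{lem:comparison}, Propositions \ref{prop:barrier} and \ref{prop:continuity}, and the intermediate value theorem. For (2) we add the observation that the solution with the smallest barrier lies below every nonnegative strict supersolution. These steps replace the perturbation lemma of \cite{FT}, its test-function proof of continuity, its comparison of reflected diffusions on auxiliary probability spaces, and the Schauder--Tychonoff theorem. Our fixed-point proofs use no stochastic calculus, and no result of \cite{FT} is used anywhere.

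\subsection{Related Literature}
The definition of the barrier by shooting, and the use of comparison arguments to study it, come from Cohen, Hening and Sun \cite{CHS} and from \cite{FT}. Our proof that the barrier is monotone is a shortened form of the one in \cite{FT}. The truncation in the verification argument is taken from \cite{CHS} and from Liang, Liu and Zervos \cite{LLZ}. Without ambiguity, the use of scale and speed densities is classical; see Alvarez and Hening \cite{AH}, \cite{LLZ} and Saarinen \cite{S}. Lemma \ref{lem:minimal} is in the spirit of the theory of principal solutions \cite[Chapter XI]{H}, and Lemma \ref{lem:bounds}(1) is a Riccati form of Muckenhoupt's necessary condition for Hardy's inequality \cite{M}.

Uniqueness through a monotone mean-field map is the method of Cao, Dianetti and Ferrari \cite{CDF} and of Ferrari, Lempa, Rodosthenous and Saarinen \cite{FLRS}, whose games have no ambiguity. Delarue and Lavigne \cite{DL} treat finite-horizon robust MFGs with regular controls and point out that Nature makes uniqueness more delicate. They also mention consistency under the reference model, and argue against it on modelling grounds. For the recurrence of worst-case, or ground state, diffusions, see Arapostathis, Biswas and Saha \cite{ABS}. We know of no earlier correction or alternative proof of \cite[Theorem 4.2]{FT}.

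\subsection{Organization of the Paper}
Section \ref{sec:problem} sets up the game and examines the hypotheses. Section \ref{sec:game} treats a fixed $\theta$, and Section \ref{sec:mfe} proves the fixed-point theorems. The counterexamples and the benchmark are in Section \ref{sec:case}, and open questions in Section \ref{sec:outlook}.

\section{Problem Formulation}\label{sec:problem}

\subsection{Probabilistic setting}
Write $\Rp=(0,\infty)$, and let $W$ be a Brownian motion under $\mathbb P$ with augmented filtration $(\mathcal F_t)$. A \emph{control} is an adapted, nondecreasing, right-continuous process $\xi$, with $\xi_{0-}=0$, for which the solution of
\[
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t-d\xi_t,\qquad X_{0-}=x\in\Rp,
\]
stays in $\Rp$ at all times. A \emph{kernel} is a bounded, locally Lipschitz function $\psi$ on $\Rp$. By Girsanov's theorem it defines, on each $\mathcal F_T$, a measure $\mathbb Q^\psi$ under which the drift is $b+\sigma\psi$. Given $\theta\in\Rp$, the agent maximizes and Nature minimizes
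\[
J(\xi,\psi)=\liminf_{T\to\infty}\frac1T\,\mathbb E^{\mathbb Q^\psi}[G_T],\qquad
G_T=\int_0^T\Big(\pi(X_t,\theta)+\frac{\psi^2(X_t)}{2\epsilon}\Big)dt+\int_0^Tc(X_t)\circ d\xi_t .
\]
Here a jump contributes $\int_{X_t}^{X_{t-}}c(y)\,dy$ to the last integral. For $\epsilon=0$, only $\psi=0$ is allowed and the terms divided by $\epsilon$ are omitted. Set
\begin{gather*}
\ell^\epsilon(x,\theta)=b(x)c(x)+\tfrac12\sigma^2(x)\big(c'(x)-\epsilon c^2(x)\big)+\pi(x,\theta),\\
s_\epsilon(x)=\exp\Big(-\int_1^x\Big(\frac{2b}{\sigma^2}-2\epsilon c\Big)\Big),\qquad m_\epsilon=\frac{2}{\sigma^2s_\epsilon}.
\end{gather*}
Thus $s_0$ and $m_0$ are the scale and speed densities under $\mathbb P$. We usually write $\ell,s,m$ for $\ell^\epsilon,s_\epsilon,m_\epsilon$. The interaction is described by two further functions $f$ and $F$. The following is assumed throughout.

\begin{assumption}\label{ass:standing}\leavevmode
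\begin{enumerate}
\item $b,\sigma\in C^1(\Rp)$, $\sigma$ is positive and bounded near $0$, $\int_0^1s_0=\infty$ and $\int_0^1m_0<\infty$.
\item $c\in C^1(\Rp)$ is positive and bounded, $\pi\ge0$, and $\pi(\cdot,\theta_1)-\pi(\cdot,\theta_2)$ is nondecreasing whenever $\theta_1<\theta_2$.
\item For each $\epsilon\ge0$, $\ell^\epsilon$ extends continuously to $[0,\infty)\times\Rp$. Each $\ell^\epsilon(\cdot,\theta)$ increases strictly up to a point $\widehat x_\epsilon(\theta)>0$ and then decreases strictly to $-\infty$.
\item $f,F:\Rp\to\Rp$ are continuous and nondecreasing, and $F$ is Lipschitz on bounded sets.
\end{enumerate}
\end{assumption}

For $x$ and $\epsilon$ in bounded sets, $s/s_0$ and $m/m_0$ stay between positive constants. Put
\[
A(x)=\int_0^xm<\infty,\qquad \Sigma(x)=\int_0^xsA .
\]
Some results require $0$ to be an entrance boundary, that is,
\begin{equation}\tag{E}\label{E}
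\Sigma(1)<\infty .
\end{equation}
This condition does not depend on $\epsilon$.

\begin{remark}\label{rem:entrance}
Suppose that
\begin{equation}\label{eq:inward}
bc+\tfrac12\sigma^2c'\ge\eta\quad\text{near $0$, for some }\eta>0 .
\end{equation}
Then $(c/s_0)'=(bc+\frac12\sigma^2c')m_0\ge\eta m_0$ near $0$. Integrating shows that $sA$ is bounded near $0$, so \eqref{E} holds (compare \cite[Remark 4.3]{S}). Since \cite{FT} assumes $\ell^0(0,\theta)>0$, condition \eqref{eq:inward} is automatic there whenever $\pi(0+,\theta)=0$.
\end{remark}

\subsection{The ergodic mean-field game}
The objects below are those of \cite{FT}. For $\beta,\theta\in\Rp$, let $\phi_{\beta,\theta}$ equal $c$ on $[\beta,\infty)$, and continue it to the left as the maximal solution of
\begin{equation}\label{eq:phi}
\tfrac12\sigma^2\phi'+b\phi-\tfrac\epsilon2\sigma^2\phi^2+\pi(\cdot,\theta)=\ell(\beta,\theta).
\end{equation}
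Let $B(\theta)$ be the set of $\beta$ for which $\phi_{\beta,\theta}$ exists and is at least $c$ on all of $\Rp$. Proposition \ref{prop:barrier} justifies the definitions
\[
\beta_\epsilon(\theta)=\min B(\theta),\qquad \lambda(\theta)=\ell(\beta_\epsilon(\theta),\theta),\qquad V_x(\cdot,\theta)=\phi_{\beta_\epsilon(\theta),\theta}.
\]
The diffusion with worst-case drift $b-\epsilon\sigma^2V_x$, reflected at $\beta_\epsilon(\theta)$, has speed density proportional to
\begin{equation}\label{eq:rho}
\rho_\theta(x)=m(x)\exp\Big(2\epsilon\int_x^\infty\big(V_x(y,\theta)-c(y)\big)dy\Big)\mathbf 1_{\{x\le\beta_\epsilon(\theta)\}} .
\end{equation}
If $\rho_\theta$ is integrable, let $\nu^\theta$ be its normalization and put
\[
\T\theta=F(\langle f,\nu^\theta\rangle),\qquad\text{where }\langle f,\nu\rangle=\int f\,d\nu .
\]
Otherwise $\T\theta$ is undefined. An \emph{equilibrium} is a parameter $\theta$, together with a saddle point of $J$ under which the state has a stationary law $\nu$ with $\theta=F(\langle f,\nu\rangle)$. As in \cite[Theorem 4.2]{FT}, our existence and uniqueness theorems concern fixed points of $\T$. Remark \ref{rem:equilibrium} relates these to equilibria.

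Among the hypotheses of that theorem are the concavity of $\pi(\cdot,\theta)$ and the following two conditions from \cite[Assumptions 4.1]{FT}, in which $C>0$ and $\delta\in(0,1)$ are constants:
\begin{gather}
\lim_{\theta\downarrow0}\pi_x(x,\theta)=\infty\quad\text{for all }x\in\Rp,\tag{I}\label{I}\\
|\pi(x,\theta_1)-\pi(x,\theta_2)|\le C(1+x^\delta)|\theta_1-\theta_2|\quad\text{for all }x,\theta_1,\theta_2\in\Rp.\tag{L}\label{L}
\end{gather}

\begin{proposition}\label{prop:vacuous}
No $\pi$ that is concave in $x$ satisfies both \eqref{I} and \eqref{L}. Hence \cite[Theorem 4.2]{FT}, as printed, holds vacuously.
\end{proposition}

\begin{proof}
Concavity gives $\pi_x(2,\theta)\le\pi(2,\theta)-\pi(1,\theta)$. By \eqref{L}, the right-hand side is bounded for $\theta\in(0,1]$, contrary to \eqref{I}.
\end{proof}

By the \emph{reduced hypotheses} we mean all the hypotheses of \cite[Theorem 4.2]{FT}, except that \eqref{I} is deleted and \eqref{L} is required only on compact ranges of $\theta$, with $C$ depending on the range. They imply Assumption \ref{ass:standing}. Indeed, the monotonicity in (2) follows from the hypothesis $\pi_{x\theta}<0$, the joint continuity in (3) follows from the local form of \eqref{L}, and the rest is part of \cite[Assumptions 2.1--2.4 and 3.1]{FT}. The two repairs mentioned in the introduction add either \eqref{L} or \eqref{I} to the reduced hypotheses.

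\section{Solving the Ergodic Zero-Sum Game}\label{sec:game}

\subsection{Existence of the free boundary}
Substitute $\phi=c+sv$. Since $\frac12\sigma^2s'=-(b-\epsilon\sigma^2c)s$, the terms linear in $v$ cancel:
\begin{equation}\label{eq:substitution}
\tfrac12\sigma^2\phi'+b\phi-\tfrac\epsilon2\sigma^2\phi^2+\pi=\ell+\R v,\qquad \R v:=\frac{v'-\epsilon sv^2}{m}.
\end{equation}
Thus $v_{\beta,\theta}:=(\phi_{\beta,\theta}-c)/s$ is the maximal solution of
\begin{equation}\label{eq:riccati}
\R v(x)=k_{\beta,\theta}(x):=\ell(\beta,\theta)-\ell(x\wedge\beta,\theta),\qquad v=0\text{ on }[\beta,\infty).
\end{equation}

\begin{lemma}[Comparison]\label{lem:comparison}
On $[x_0,x_1]\subset\Rp$, let $k$ be continuous and let $w$ be a $C^1$ function with $\R w\ge k$. A solution of $\R v=k$ with $v(x_1)\ge w(x_1)$ extends to $[x_0,x_1]$ and satisfies $v\ge w$ there. In particular,
\begin{equation}\label{eq:order}
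\beta\in B(\theta)\ \text{ and }\ k_{\beta',\theta'}\le k_{\beta,\theta}\quad\Longrightarrow\quad\beta'\in B(\theta').
\end{equation}
\end{lemma}

\begin{proof}
We have $(v-w)'\le\epsilon s(v+w)(v-w)$. An integrating factor shows that $v\ge w$ to the left of $x_1$ for as long as $v$ exists. Also $v(x)\le v(x_1)-\int_x^{x_1}km$, so $v$ cannot blow up. For \eqref{eq:order}, take $w=v_{\beta,\theta}$ and $x_1=\beta\vee\beta'$.
\end{proof}

\begin{proposition}\label{prop:barrier}
If $\beta\notin B(\theta)$, there is $\alpha\in(0,\beta]$ such that $k_{\beta,\theta}>0$ on $(0,\alpha)$ and $v_{\beta,\theta}$ vanishes at $\alpha$, is nonnegative to its right, and is negative on its domain to the left of $\alpha$. The set $\{(\beta,\theta):\beta\in B(\theta)\}$ is closed in $\Rp^2$. Each $B(\theta)$ has a least element, which exceeds $\widehat x_\epsilon(\theta)$.
\end{proposition}

\begin{proof}
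Since $\ell(\cdot,\theta)$ is unimodal, there is $z\in[0,\beta]$ with $k_{\beta,\theta}>0$ on $(0,z)$ and $k_{\beta,\theta}\le0$ on $(z,\infty)$. Comparison with $w=0$ gives $v_{\beta,\theta}\ge0$ on $[z,\infty)\cap\Rp$, and $v_{\beta,\theta}'>0$ to the left of $z$. So either $v_{\beta,\theta}$ stays nonnegative, and then exists on $\Rp$, or it changes sign once, at some $\alpha\le z$. This is the first claim.

Taking a negative value is an open condition in $(\beta,\theta)$, by continuous dependence on parameters. This is the second claim.

If $\ell(\beta,\theta)\le\ell(0,\theta)$, as happens for large $\beta$, then $z=0$ and $\beta\in B(\theta)$. If $\beta\le\widehat x_\epsilon(\theta)$, then $z=\beta$, so $v_{\beta,\theta}<0$ just to the left of $\beta$. With closedness, this gives the third claim.
\end{proof}

Write $v_\theta$ and $k_\theta$ for $v_{\beta,\theta}$ and $k_{\beta,\theta}$ at $\beta=\beta_\epsilon(\theta)$. Then $V_x=c+sv_\theta$, and $k_\theta=\lambda(\theta)-\ell(\cdot,\theta)$ up to the barrier. The rest of this section is not needed for Theorem \ref{thm:reference}.

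\begin{lemma}[Minimality]\label{lem:minimal}
Let $w\in C^1((0,a])$ satisfy $w\ge0$ and $\R w\ge k_\theta+\eta$ for some $\eta>0$. Then $v_\theta\le w$ on $(0,a]$.
\end{lemma}

\begin{proof}
Suppose that $v_\theta(x)>w(x)$ for some $x\le a$. For $\beta$ slightly below $\beta_\epsilon(\theta)$ we still have $v_{\beta,\theta}(x)>w(x)$, and also $k_{\beta,\theta}\le k_\theta+\eta$. By comparison, $v_{\beta,\theta}\ge w\ge0$ on $(0,x]$. The first claim of Proposition \ref{prop:barrier} then forces $\beta\in B(\theta)$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:bounds}\leavevmode
\begin{enumerate}
\item If $0<a\le\beta_\epsilon(\theta)$, then $\epsilon\big(\lambda(\theta)-\max_{[0,a]}\ell(\cdot,\theta)\big)\le\Gamma(a):=\big(A(a/2)\int_{a/2}^as\big)^{-1}$.
\item Assume \eqref{E}. If $a,K>0$ satisfy $K>\max_{[0,a]}k_\theta$ and $\epsilon K\Sigma(a)\le\frac12$, then $v_\theta\le2KA$ on $(0,a]$ and $\epsilon\int_0^asv_\theta\le1$. In particular, $v_\theta(0+)=0$ and $\int_0^\infty sv_\theta<\infty$ for every $\theta$.
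\end{enumerate}
\end{lemma}

\begin{proof}
(1) We may assume that $K:=\lambda(\theta)-\max_{[0,a]}\ell(\cdot,\theta)$ is positive. On $(0,a]$ we have $v_\theta\ge0$ and $v_\theta'\ge Km+\epsilon sv_\theta^2$. Hence
\[
v_\theta(a/2)\ge KA(a/2),\qquad \frac1{v_\theta(a/2)}\ge\int_{a/2}^a\frac{v_\theta'}{v_\theta^2}\ge\epsilon\int_{a/2}^as .
\]
Multiply these inequalities.

(2) The function $w=KA/(1-\epsilon K\Sigma)$ satisfies $0\le w\le2KA$ and $\R w=K/(1-\epsilon K\Sigma)\ge K$ on $(0,a]$. Apply Lemma \ref{lem:minimal} and integrate. For the last claim, take $K>\max k_\theta$ and $a$ small.
\end{proof}

\subsection{Verification Result}
This subsection interprets the fixed points of $\T$ and is not used to find them. Fix $\theta$, and let $\xi^*$ reflect the state downwards at $\beta_\epsilon(\theta)$, after an initial jump if necessary. It is a control, because $\int_0^1s_0=\infty$ makes $0$ unattainable. Choose $N\ge\beta_\epsilon(\theta)$ with $\ell^0(\cdot,\theta)\le\lambda(\theta)$ on $[N,\infty)$, and a smooth $\chi:\Rp\to[0,1]$ that equals $1$ on $(0,N]$ and $0$ near infinity. Put $\psi^*=-\epsilon\chi\sigma V_x$. The cutoff keeps $\psi^*$ bounded at infinity and does not affect the reflected process.

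\begin{theorem}[Verification]\label{thm:verification}
We have $\lambda(\theta)=\inf_\psi J(\xi^*,\psi)=\sup_\xi\inf_\psi J(\xi,\psi)$. If \eqref{E} holds and $\sigma V_x$ is bounded near $0$, then $(\xi^*,\psi^*)$ is a saddle point.
\end{theorem}

\begin{proof}
Let $v\ge0$ be continuous, piecewise $C^1$ and zero on $[\beta_\epsilon(\theta),\infty)$, and let $U'=c+sv$. It\^o's formula holds for functions with a locally absolutely continuous derivative \cite[Section IV.7]{P}. With \eqref{eq:substitution}, it shows that
\[
G_t+\int_0^t(sv)(X_r)\circ d\xi_r+U(X_t)-U(x)-\int_0^tH(X_r)\,dr,\qquad H:=\ell+\R v+\frac{(\psi+\epsilon\sigma U')^2}{2\epsilon},
\]
is a local martingale under $\mathbb Q^\psi$ that starts at zero. In both steps we stop it, take expectations, and remove the stopping by monotone convergence for $G$.

\textbf{Step 1.} Take $v=v_\theta$, $\xi=\xi^*$ and any $\psi$. The integral against $\xi^*$ vanishes, $H(X)\ge\lambda(\theta)$, and $U(X)\le U(\beta_\epsilon(\theta))$. Hence $J(\xi^*,\psi)\ge\lambda(\theta)$.

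\textbf{Step 2.} Take any $\xi$, and $\psi=-\epsilon\chi\sigma U'$. Then $H=\ell+\R v$ on $(0,N]$ and $H\le\ell^0\le\lambda(\theta)$ beyond $N$. If $\psi$ is bounded and $U$ is bounded below, we obtain $J(\xi,\psi)\le\sup H$.

For $\widehat x_\epsilon(\theta)<\beta<\beta_\epsilon(\theta)$, let $v=v_{\beta,\theta}$ on $[\alpha,\infty)$ and $v=0$ on $(0,\alpha)$, with $\alpha$ from Proposition \ref{prop:barrier}. Both boundedness requirements hold, and $H\le\ell(\beta,\theta)$; on $(0,\alpha)$ this is the inequality $k_{\beta,\theta}>0$. Letting $\beta\uparrow\beta_\epsilon(\theta)$ gives $\inf_\psi J(\xi,\psi)\le\lambda(\theta)$.

Under the additional hypotheses, Lemma \ref{lem:bounds}(2) allows us to take $v=v_\theta$ itself. Then $H\le\lambda(\theta)$, so $J(\xi,\psi^*)\le\lambda(\theta)$.
\end{proof}

\begin{remark}\label{rem:equilibrium}
The pair $(\xi^*,\psi^*)$ is a saddle point if $\epsilon=0$, by the first claim. It is also one under \eqref{eq:inward}, because Remark \ref{rem:entrance} and Lemma \ref{lem:bounds}(2) then make $V_x$ bounded. In both cases the state is a recurrent diffusion with finite speed measure, whose normalization $\nu^\theta$ is its stationary law \cite[Chapter II]{BS}. So in both cases every fixed point of $\T$ gives an equilibrium.
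\end{remark}

\section{Mean-Field Equilibrium}\label{sec:mfe}

\subsection{Dependence on the mean-field parameter}

\begin{proposition}\label{prop:continuity}
The map $\theta\mapsto\beta_\epsilon(\theta)$ is nonincreasing and continuous.
\end{proposition}

\begin{proof}
By Assumption \ref{ass:standing}(2), $k_{\beta,\theta}$ is nonincreasing in $\theta$. So $B(\theta)$ grows with $\theta$ by \eqref{eq:order}, and $\beta_\epsilon$ is nonincreasing. As $\theta'\to\theta$, the values $\beta_\epsilon(\theta')$ therefore stay in a compact subset of $\Rp$, and their limit points lie in $B(\theta)$ by closedness. Thus $\liminf\beta_\epsilon(\theta')\ge\beta_\epsilon(\theta)$.

Now let $\beta'>\beta:=\beta_\epsilon(\theta)$. On $[0,\beta]$, the difference $k_{\beta',\theta}-k_{\beta,\theta}$ is the negative constant $\ell(\beta',\theta)-\ell(\beta,\theta)$. Hence $k_{\beta',\theta'}\le k_{\beta,\theta}$ on $[0,\beta]$ for $\theta'$ near $\theta$. At $x=\beta$ this reads $\ell(\beta',\theta')\le\ell(\beta,\theta')$, so unimodality gives $k_{\beta',\theta'}\le0=k_{\beta,\theta}$ on $[\beta,\infty)$ as well. By \eqref{eq:order}, $\beta_\epsilon(\theta')\le\beta'$.
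\end{proof}

\begin{proposition}\label{prop:T}
The functions $v_\theta$ and $\rho_\theta$ are nonincreasing in $\theta$. If $\T\theta_0$ is defined, then $\T$ is defined, continuous and bounded on $[\theta_0,\infty)$. If moreover $\T\theta_0\ge\theta_0$, then $\T$ has a fixed point. Under \eqref{E}, $\T$ is defined on all of $\Rp$.
\end{proposition}

\begin{proof}
Let $\theta_1<\theta_2$, and use the index $i$ for objects at $\theta_i$. Beyond $\beta_2$ we have $v_1\ge0=v_2$. On $(0,\beta_2]$,
\begin{equation}\label{eq:difference}
k_1-k_2=\lambda_1-\lambda_2-D,\qquad D:=\pi(\cdot,\theta_1)-\pi(\cdot,\theta_2),
\end{equation}
so $k_1-k_2$ is nonincreasing there. Fix $x<\beta_2$. If $k_1(x)>k_2(x)$, apply Lemma \ref{lem:minimal} at $\theta_2$ with $w=v_1$ and $a=x$. Otherwise $k_1\le k_2$ on $[x,\beta_2]$, and we apply Lemma \ref{lem:comparison} with $w=v_2$. Either way, $v_1(x)\ge v_2(x)$. By \eqref{eq:rho}, $\rho_1\ge\rho_2$.

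By Proposition \ref{prop:continuity} and continuous dependence in \eqref{eq:riccati}, $\rho_{\theta'}\to\rho_\theta$ almost everywhere as $\theta'\to\theta$. Domination by $\rho_{\theta_0}$ gives the continuity of $\T$ on $[\theta_0,\infty)$, where also $\T\theta\le F(f(\beta_\epsilon(\theta_0)))$. The intermediate value theorem gives the fixed point. The last claim follows from Lemma \ref{lem:bounds}(2).
\end{proof}

\subsection{Existence and Uniqueness}
For a positive integrable function $\rho$ on $(0,a]$, write $\langle f\rangle_{\rho,a}=\int_0^af\rho\big/\int_0^a\rho$. This average is continuous in $a$, and nondecreasing in $a$ because $f$ is nondecreasing. If the agents use the barrier $\beta_\epsilon(\theta)$ but the population evolves under $\mathbb P$, the mean-field map is
\[
\T^{\mathbb P}\theta=F\big(\langle f\rangle_{m_0,\beta_\epsilon(\theta)}\big).
\]

\begin{theorem}\label{thm:reference}
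Under Assumption \ref{ass:standing}, $\T^{\mathbb P}$ has exactly one fixed point for every $\epsilon\ge0$. In particular, $\T$ has exactly one fixed point when $\epsilon=0$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:continuity}, the positive function $\T^{\mathbb P}$ is continuous and nonincreasing. So $\T^{\mathbb P}\theta-\theta$ is continuous, strictly decreasing, positive for small $\theta$ and negative for large $\theta$. For $\epsilon=0$, \eqref{eq:rho} gives $\T=\T^{\mathbb P}$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:standing}, \eqref{E} and \eqref{L} hold. Then $\T$ has a fixed point for every $\epsilon\ge0$. There is $\epsilon_0>0$, depending on the data, such that the fixed point is unique for $\epsilon\le\epsilon_0$.
\end{theorem}

\begin{proof}
The case $\epsilon=0$ is settled. Fix any $\bar\epsilon>0$ and let $0<\epsilon\le\bar\epsilon$. The constants below do not depend on $\epsilon$ or $\theta$, and $C$ may change from line to line. Since $f>0$,
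\begin{equation}\label{eq:osc}
\langle f\rangle_{\rho,a}\ge e^{-\omega}\langle f\rangle_{\widetilde\rho,a}\quad\text{if $\log(\rho/\widetilde\rho)$ has oscillation at most $\omega$ on $(0,a]$.}
\end{equation}

\textbf{Step 1: Existence.} An inequality $\ell^\epsilon(x,1)<\ell^\epsilon(x',1)$ with $x<x'$ forces $\widehat x_\epsilon(1)>x$ and survives small changes of $\epsilon$. By compactness of $[0,\bar\epsilon]$, there is therefore $a>0$ with $\beta_\epsilon(\theta)\ge\beta_\epsilon(1)>a$ for all $\theta\le1$.

By \eqref{L}, $|\ell|\le C$ on $[0,a]\times(0,1]$. Lemma \ref{lem:bounds}(1) then gives a constant $C_1>0$ with $\epsilon k_\theta<C_1$ on $[0,a]$ for $\theta\le1$. Choose $a'\le a$ with $C_1\Sigma(a')\le\frac12$. Lemma \ref{lem:bounds}(2) with $K=C_1/\epsilon$ yields $\epsilon\int_0^{a'}sv_\theta\le1$. So $\log(\rho_\theta/m_0)$ has oscillation at most $C$ on $(0,a']$, and
\[
\langle f,\nu^\theta\rangle\ge\langle f\rangle_{\rho_\theta,a'}\ge e^{-C}\langle f\rangle_{m_0,a'}\qquad(\theta\le1).
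\]
Hence there is a constant $\theta_0\in(0,1]$ with $\T\ge\theta_0$ on $(0,1]$. Proposition \ref{prop:T} provides a fixed point, and every fixed point is at least $\theta_0$.

\textbf{Step 2: Uniqueness.} Choose $N$ with $\ell^0(N,\theta_0)\le\ell^{\bar\epsilon}(0,\theta_0)$. Since $\ell^\epsilon$ is nonincreasing in $\epsilon$, we get $\ell(N,\theta_0)\le\ell(0,\theta_0)$, so $N\in B(\theta_0)$. Every fixed point $\theta$ thus satisfies $\beta_\epsilon(\theta)\le N$ and $\theta_0\le\theta\le F(f(N))$, and hence $|k_\theta|<K$ for a constant $K$. Once $\epsilon$ is so small that $\epsilon K\Sigma(N)\le\frac12$, Lemma \ref{lem:bounds}(2) gives $\epsilon\int_0^\infty sv_\theta\le1$ at every fixed point.

Suppose that $\theta_1<\theta_2$ are fixed points, and put $\Delta=\theta_2-\theta_1$. Since $\beta_1\ge\beta_2>\widehat x_\epsilon(\theta_2)$, we have $\lambda_2\ge\ell(\beta_1,\theta_2)$, that is, $\lambda_1-\lambda_2\le D(\beta_1)$. By \eqref{eq:difference} and \eqref{L}, $k_1-k_2\le C\Delta$ on $(0,\beta_2]$. On this interval $d=v_1-v_2\ge0$ satisfies
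\[
d(0+)=0,\qquad d'\le C\Delta\,m+\epsilon s(v_1+v_2)\,d,
\]
so $d\le e^2C\Delta A$. The oscillation of $\log(\rho_1/\rho_2)$ on $(0,\beta_2]$ is therefore $2\epsilon\int_0^{\beta_2}sd\le C\epsilon\Delta$. By \eqref{eq:osc}, the moments $M_i=\langle f,\nu^{\theta_i}\rangle\le f(N)$ satisfy
\[
M_1\ge\langle f\rangle_{\rho_1,\beta_2}\ge e^{-C\epsilon\Delta}M_2\ge M_2-C\epsilon\Delta f(N).
\]
Since $F$ is nondecreasing and Lipschitz on $(0,f(N)]$, we conclude that $\Delta=F(M_2)-F(M_1)\le C\epsilon\Delta$. This is impossible for $\epsilon<1/C$.
\end{proof}

\begin{remark}
The uniqueness step of \cite[Theorem 4.2]{FT} passes from the monotonicity of the barrier to that of $\T$. But by Proposition \ref{prop:T}, raising $\theta$ also raises the worst-case drift $b-\epsilon\sigma^2V_x$, and the next section shows that this effect can prevail. The existence step there bounds $\T$ from below only on a preliminary compact interval, which does not make the final interval invariant.
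\end{remark}

\section{A Case Study: Counterexamples and the Benchmark}\label{sec:case}

\subsection{Counterexamples}
For $p\in\{0,1\}$, consider
\begin{equation}\label{eq:data}
\begin{gathered}
b(x)=p+x-x^2,\qquad \sigma(x)=x,\qquad c=1,\\
\pi(x,\theta)=1-p+g(\theta)\sqrt x,\qquad f(x)=\sqrt x,\qquad F(x)=x^2,
\end{gathered}
\end{equation}
where $g:\Rp\to\Rp$ is $C^1$, with $g'<0$ and $g(\infty)=0$. Then
\[
s_0\propto x^{-2}e^{2p/x+2x},\qquad m_\epsilon\propto e^{-2p/x-2(1+\epsilon)x},\qquad \ell^\epsilon=1+x-(1+\tfrac\epsilon2)x^2+g(\theta)\sqrt x .
\]
The scale function diverges at both ends and the speed measure is finite. For every $\epsilon\ge0$, both $\ell^\epsilon$ and $\ell^\epsilon-\pi$ are strictly concave in $x$, have an interior maximum and tend to $-\infty$. Also $\ell^\epsilon(0,\theta)=1$, $\pi_{x\theta}<0$, and $\pi_x\to0$ as $\theta\to\infty$. So the reduced hypotheses hold, with $\delta=\frac12$. In addition, \eqref{I} holds if $g(0+)=\infty$, and \eqref{L} holds if $g'$ is bounded. If $p=1$, then \eqref{eq:inward} and \eqref{E} hold.

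The barrier and $\rho_\theta$ depend on $\theta$ only through $\gamma=g(\theta)$. Thus $\T\theta=\Phi(g(\theta))$ for a function $\Phi$ that does not depend on $g$. Applying Section \ref{sec:mfe} with $g(\theta)=1/\theta$, we see that the barrier is nondecreasing in $\gamma$. For $p=1$, we also see that $\Phi$ is defined and positive on $\Rp$, and bounded on bounded sets. The next lemma says that when profit is very sensitive to the state, Nature holds the state near zero.

\begin{lemma}\label{lem:collapse}
If $p=1$ and $\epsilon>0$, then $\Phi(\gamma)\to0$ as $\gamma\to\infty$.
\end{lemma}

\begin{proof}
Omit $\theta$ and put $h(x)=\exp(2\epsilon\int_x^\infty sv)$. Below the barrier, $\rho=hm$ and
\[
(hv)'=h(v'-2\epsilon sv^2)\le(\lambda-\ell)\rho .
\]
The function $hv$ vanishes at the barrier, and at $0+$ by Lemma \ref{lem:bounds}(2). Integration gives $\langle\ell,\nu\rangle\le\lambda$. Since $\rho/m$ is nonincreasing on $\Rp$, Chebyshev's integral inequality gives $\langle x^2,\nu\rangle\le\int x^2m/\int m<\infty$. Hence $\gamma\langle f,\nu\rangle\le\lambda+C$, with $C$ independent of $\gamma$.

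Fix $a>0$ below the barrier for $\gamma=1$. For $\gamma\ge1$, Lemma \ref{lem:bounds}(1) gives $\lambda\le\Gamma(a)/\epsilon+2+\gamma\sqrt a$. So $\limsup_{\gamma\to\infty}\langle f,\nu\rangle\le\sqrt a$, and we let $a\downarrow0$.
\end{proof}

\begin{theorem}\label{thm:counter}
Fix $\epsilon>0$ and consider the data \eqref{eq:data}.
\begin{enumerate}
\item Let $p=1$ and $n\ge2$. There is a $g$ for which \eqref{L} holds, and another for which \eqref{I} holds, such that $\T$ has at least $n$ fixed points. Each gives an equilibrium.
\item Let $p=1$. There is a $g$ for which \eqref{I} holds and $\T\theta<\theta$ for all $\theta\in\Rp$.
\item Let $p=0$. Then $\rho_\theta$ is not integrable when $\epsilon g(\theta)\ge1$. There is a $g$ for which \eqref{L} holds and $\T$ has no fixed point.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Proof of (1).} By Lemma \ref{lem:collapse}, there are $\gamma_1>\dots>\gamma_n$ such that the numbers $\theta_i=\Phi(\gamma_i)$ satisfy $\theta_1<\dots<\theta_n$. Choose $g$ with $g(\theta_i)=\gamma_i$, and with either $g'$ bounded or $g(0+)=\infty$. Then $\T\theta_i=\theta_i$, and Remark \ref{rem:equilibrium} applies.

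\textbf{Proof of (2).} Take $R>\sup\Phi$, and a strictly increasing sequence $\gamma_j\to\infty$, $j\ge1$, such that $\Phi<R/(j+1)$ on $[\gamma_j,\infty)$. Choose $g$ with $g(R/j)=\gamma_j$. If $R/(j+1)\le\theta\le R/j$, then $\T\theta<R/(j+1)\le\theta$. If $\theta\ge R$, then $\T\theta<R\le\theta$.

\textbf{Proof of (3).} Let $\gamma=g(\theta)\ge1/\epsilon$ and $\beta=\beta_\epsilon(\theta)$. With $x=e^r$, put $y(r)=\sqrt{x\rho_\theta(x)}>0$ for $r\le\log\beta$. Then $y'/y=\frac12-x-\epsilon xV_x$, and \eqref{eq:phi} gives
\[
y''=\big(q+x^2-2x+2\epsilon\gamma\sqrt x\big)\,y,\qquad q=\tfrac14+2\epsilon(1-\lambda(\theta)).
\]
If $q<0$, Sturm's comparison theorem would produce zeros of $y$ near $-\infty$. So $q\ge0$. Since $x^2+2\sqrt x\ge3x$, the function $y$ is convex. Also $\beta>\widehat x_\epsilon(\theta)>1/(2+\epsilon)$, so at the right endpoint $y'/y=\frac12-(1+\epsilon)\beta<0$. Thus $y$ decreases on $(-\infty,\log\beta]$, and $\int\rho_\theta\,dx=\int y^2\,dr=\infty$.

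Now let $\bar\beta$ be the barrier for $\gamma=1/\epsilon$, and choose $g$ with $g'$ bounded and $g(\bar\beta)=1/\epsilon$. For $\theta\le\bar\beta$, $\T\theta$ is undefined. For $\theta>\bar\beta$, if it is defined, then $\T\theta\le F(f(\bar\beta))=\bar\beta<\theta$.
\end{proof}

\subsection{The benchmark}
The numerical example of \cite[Section 5]{FT} has
\[
b(x)=\kappa-\mu x,\quad\sigma(x)=\varsigma x,\quad\pi(x,\theta)=x^\delta\theta^{-(1+\delta)},\quad f(x)=x^\delta,\quad F(x)=x^{1/\delta},
\]
with constants $\kappa,\mu,\varsigma,c>0$ and $\delta\in(0,1)$. It satisfies Assumption \ref{ass:standing} and \eqref{eq:inward}, but not \eqref{L}.

\begin{proposition}\label{prop:benchmark}
For every $\epsilon\ge0$, the benchmark has a fixed point, and hence an equilibrium.
\end{proposition}

\begin{proof}
By Theorem \ref{thm:reference} we may take $\epsilon>0$. Let $\theta\le1$ and $\gamma=\theta^{-(1+\delta)}$. Lemma \ref{lem:bounds}(1) with $a=\beta_\epsilon(1)$ gives $\lambda(\theta)\le C\gamma$. So we can choose first $C_1$ and then $a_1\le\beta_\epsilon(1)$, both independent of $\theta$, such that $N=C_1\gamma$ and $a=a_1\gamma^{-1/2}$ satisfy
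\[
N\ge c,\qquad\kappa N/2>\lambda(\theta),\qquad(\mu+\varsigma^2)a+\epsilon\varsigma^2a^2N\le\kappa/2 .
\]
For $w=(N-c)/s$, \eqref{eq:substitution} gives $\ell+\R w\ge\kappa N/2$ on $(0,a]$. By Lemma \ref{lem:minimal}, $V_x\le N$ there, and so
\[
(\log\rho_\theta)'=\frac{2}{\sigma^2}\big(b-\varsigma^2x-\epsilon\sigma^2V_x\big)>0\quad\text{on }(0,a).
\]
Chebyshev's integral inequality now gives $\langle f,\nu^\theta\rangle\ge\langle f\rangle_{\rho_\theta,a}\ge a^\delta/(1+\delta)$. Hence $\T\theta\ge(1+\delta)^{-1/\delta}a_1\theta^{(1+\delta)/2}$, which exceeds $\theta$ for small $\theta$. Apply Proposition \ref{prop:T} and Remark \ref{rem:equilibrium}.
\end{proof}

\section{Outlook}\label{sec:outlook}
Two questions remain open here. The first is to find a structural condition that gives uniqueness at every level of ambiguity, and in particular to decide uniqueness in the benchmark for $\epsilon>0$. The construction in Theorem \ref{thm:counter}(1) uses only a compact range of $\theta$, so conditions on the limits of $\pi$ as $\theta\to0$ or $\theta\to\infty$ will not suffice. The second concerns natural boundaries. Proposition \ref{prop:T} still applies to them, but by Theorem \ref{thm:counter}(3) one must first determine the parameters for which the worst-case model has a stationary law.

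\end{document}
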